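# Order-free and margin-free sample sizes for the synthesis of cautious LQG controllers for scalar ARX plants

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cautious LQG controller minimizes the expectation of a bounded rescaling of the LQG cost over a distribution of plants. It is computed from randomly extracted plants, and the standard a priori bounds on their number grow with the controller order. We remove this growth for single-input single-output ARX plants.

Call the largest derivative of the plant polynomials on the unit circle the slope of the plant, and let $R\ge1$ bound its root mean square. If the sample average is minimized over controllers of any order, and the poles and zeros of the result are slightly contracted, then $\tilde O(R^2/\varepsilon^2)$ plants suffice for accuracy $\varepsilon$. No stability margin or common stabilizer is assumed. The bound holds for every controller set closed under this contraction. In the worst case over such sets, it is optimal up to logarithms for large $R$ and small $\varepsilon$. In the same range, the worst-case controller order needed for plants of slope at most $R$ is $R^2/\varepsilon$, up to a logarithm.

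*Keywords:* Cautious control; Randomized algorithms; Sample complexity; Controller order; Finite controller covers

## 1. Introduction

### 1.1. The cautious control problem

Suppose that the available knowledge of a plant $\vartheta$ is described by a probability distribution $\mathscr P$, and let $J(\vartheta,\gamma)\in[0,1]$ be the cost of applying controller $\gamma$. A cautious controller minimizes $E[J(\cdot,\gamma)]$.

Building on Vidyasagar [18], Campi and Prandini [8] proposed to extract $M$ plants from $\mathscr P$, minimize the average cost over them, and repeat as $\mathscr P$ is updated. For the rescaled LQG cost of an ARX plant with a $q$-dimensional state and a controller with $q$ parameters, they bounded the Pollard dimension by $O(q\log q)$. Hence $\tilde O(q/\varepsilon^2)$ extractions give accuracy $\varepsilon$, where $\tilde O$ hides logarithmic factors.

### 1.2. The role of the controller order

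The controller set of [8] contains the optimal controller of each single plant. A controller that serves many plants at once may need far more memory, as we show even for second-order plants. Raising the order, however, raises the Pollard dimension, and without an order bound the sample averages do not converge uniformly. We therefore ask: *can a fixed number of extractions produce a cautious controller that competes with all controllers of all orders?*

To our knowledge, earlier results do not answer this question.

- The a priori bounds of statistical learning [1,8,18] and of the scenario approach [6] grow with the number of design parameters.
- The data-dependent bounds of [7,14] adapt to the observed complexity of the problem, but do not show that this complexity stays bounded as the order grows.
- Random search over controllers [8,18] competes only with the controllers outside an exceptional set.
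- The guarantees for domain randomization and multitask LQG control in [10,17] rely on assumptions of small heterogeneity or common stabilization. The need for memory in that setting is pointed out in [11].

A further difficulty is that the LQG cost does not control the stability margin. A controller of high order can have nearly optimal cost while being arbitrarily close to instability. Imposing a margin changes the set of competitors, at a price that has to be quantified.

### 1.3. Detuning

We answer the question affirmatively by adding one step to the algorithm of [8]. After the minimization, the $k$th impulse response coefficient of the controller is multiplied by $\mathrm e^{-sk}$, for a small $s>0$. We call this *detuning*.

The central fact is that detuning increases $J$ by at most a multiple of $s$. The multiple depends on the plant only through its slope, and does not depend on the controller at all. Detuned controllers have finite covers, whose logarithmic size is about $1/s$. These two rates balance at every scale, which gives the sample size $\tilde O(R^2/\varepsilon^2)$ when the mean square slope is at most $R^2$.

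Several ingredients have precedents. Exponential weighting of a whole loop is classical [3]; here it is applied to the controller alone. Detuning filters and hierarchies of covers are suggested in [8, Section 8]. We use an $L^4$ inequality found in Gérard and Grellier [12]. Chaining for one-sided Lipschitz losses appears in [9], and learning without uniform convergence is studied in [16].

Section 2 fixes the notation and Section 3 states the algorithm and its guarantee. Sections 4–6 prove the guarantee. Section 7 treats self-tuning, and Section 8 gives lower bounds, which are proven in the appendices.

## 2. Slope and detuning notions

Write $w=z^{-1}$. A *plant* $\vartheta$ is a pair of real polynomials $A=1-\sum_{i\ge1}a_iw^i$ and $B=\sum_{i\ge1}b_iw^i$. A *controller* $\gamma$ is a pair of real polynomials $C,D$ with $C(0)=1$. In both cases the *order* is the larger of the two degrees, and it is not restricted. The loop is
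$$Ay_t=Bu_t+n_t,\qquad Cu_t=Dy_t,$$
where $\{n_t\}$ is white with variance $\sigma^2$. The LQG cost is the stationary mean of $y_t^2+u_t^2$. An input weight $r>0$ is absorbed by replacing $B$ with $B/\sqrt r$ and $D$ with $\sqrt rD$.

Set
$$P=(A,-B),\qquad K=(C,D),\qquad \chi=P\cdot K=AC-BD,\qquad S=K/\chi .$$
Below, $|\cdot|$ is the Euclidean norm, $\int$ is the mean over the unit circle, $\|f\|^2=\int|f|^2$, and "the disc" is $\{|w|\le1\}$.

Controller $\gamma$ *stabilizes* $\vartheta$ if $\chi$ has no zero in the disc. In this case the LQG cost is $\sigma^2L(\vartheta,\gamma)$, where $L(\vartheta,\gamma)=\|S\|^2$. Otherwise we set $L=\infty$. The rescaled cost of [8, Eq. (16)], with scaling parameter $\beta>0$, is
$$J(\vartheta,\gamma)=\frac{\kappa L(\vartheta,\gamma)}{1+\kappa L(\vartheta,\gamma)},\qquad \kappa=\beta\sigma^2,$$
with $J=1$ when $L=\infty$. The letter $c$ denotes positive constants that depend on $\kappa$ only and may change from line to line.

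**Definition 1.** The *slope* of a plant is $\varrho(\vartheta)=\max_{|w|=1}|P'(w)|$. We write $\Theta_R=\{\vartheta:\varrho(\vartheta)\le R\}$.

We have $\varrho\le\sum_i i(|a_i|+|b_i|)$, and $|P|\le1+\varrho$ on the disc. For $R\ge3$, say, $\Theta_R$ contains plants of every order, including unstable, non-minimum-phase and unstabilizable ones.

**Definition 2.** For $s\ge0$, the *detuned controller* $\gamma^s$ is given by $K_s(w)=K(\mathrm e^{-s}w)$. A nonempty controller set $\Gamma$ is *admissible* if $\gamma^s\in\Gamma$ for all $\gamma\in\Gamma$ and $s\ge0$.

The set $\Gamma_{\rm all}$ of all controllers is admissible. So are the fixed-order sets of [8], the stable controllers, and the finite impulse response controllers.

**Definition 3.** A controller $\gamma\in\Gamma$ is *$\varepsilon$-optimal in $\Gamma$* if $E[J(\cdot,\gamma)]\le\inf_{\gamma'\in\Gamma}E[J(\cdot,\gamma')]+\varepsilon$. It is an *empirical $\varepsilon$-minimizer* if the same holds with $E$ replaced by the average $\hat E$ over the extracted plants.

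## 3. A randomized algorithm for controllers of arbitrary order

### 3.1. Failure of the sampling estimate

Without an order bound, a near-minimizer of the sample average can destabilize almost every plant. This happens even when all plants have the same optimal controller.

**Proposition 1.** *Let $A=1$ and $B_\varphi=w\cos\varphi+w^2\sin\varphi$, with $\varphi$ uniform on $[0,2\pi)$. For every finite sample and every $\eta>0$, some empirical $\eta$-minimizer in $\Gamma_{\rm all}$ destabilizes a set of plants of probability at least $1-\eta$.*

**Proof.** We always have $L\ge1$, and here $u=0$ gives $L=1$. Choose a compact set $I$ of angles, disjoint from the sample, with probability greater than $1-\eta$.

Since $B_\varphi(\mathrm i)=\mathrm i\mathrm e^{\mathrm i\varphi}$, each $\varphi\in I$ admits a complex $\nu$ such that $\operatorname{Re}(\nu B(\mathrm i))$ is greater than $1$ at $\varphi$ and less than $1$ on the sample. By compactness and continuity, there are finitely many numbers $\nu_l$ and distinct points $\zeta_l$ of the circle, near $\mathrm i$, with the following property. The numbers $v_l=\nu_lB(\zeta_l)$ satisfy $\max_l\operatorname{Re}v_l>1$ on $I$ and $\max_l\operatorname{Re}v_l<1$ on the sample.

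For $\tau>0$ take the stable controller
$$\frac DC=\sum_l\Big(\frac{\nu_l\tau}{\tau+1-\bar\zeta_lw}+\frac{\bar\nu_l\tau}{\tau+1-\zeta_lw}\Big).$$
In a fixed small neighborhood of $\zeta_l$ in the disc, put $x=(1-\bar\zeta_lw)/\tau$, so that $\operatorname{Re}x\ge0$. There, uniformly,
$$\frac{\chi}{C}=\frac{x+1-v_l}{x+1}+O(\tau).$$
The behavior near $\bar\zeta_l$ is symmetric, and elsewhere $\chi/C=1+O(\tau)$.

For a sampled plant, $\chi/C$ is therefore bounded away from zero on the disc as $\tau\to0$, and $L\to1$ by bounded convergence. For $\varphi\in I$ and small $\tau$, Rouché's theorem gives a zero of $\chi$ inside the disc, near $x=v_l-1$ for some $l$. A small enough $\tau$ proves the claim. □

### 3.2. The detuned algorithm

**Algorithm 1.** Given $\varepsilon,\delta\in(0,1/2]$ and $R\ge1$, set $\eta=\varepsilon/10$ and $s=\eta/(1+R^2/\kappa)$. Then:

1. extract $M$ independent plants according to $\mathscr P$;
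2. find any empirical $\eta$-minimizer $\hat\gamma$ in $\Gamma$;
3. apply $\hat\gamma^{\,s}$.

**Theorem 1.** *There is a constant $c$, depending only on $\kappa$, with the following property. Suppose that $\Gamma$ is admissible, that $E[\varrho^2]\le R^2$, and that*
$$M\ge\frac{c}{\varepsilon^2}\Big(R^2\ln^4\frac R\varepsilon+\ln\frac1\delta\Big).\tag{1}$$
*Then, with probability at least $1-\delta$, every possible output of Algorithm 1 is $\varepsilon$-optimal in $\Gamma$.*

By Minkowski's inequality, any $R\ge1$ exceeding $\sum_i i\big(E[a_i^2]^{1/2}+E[b_i^2]^{1/2}\big)$ will do. In the Gaussian adaptive setting of [8], this quantity is available from the Kalman filter at each time.

The proof requires a bound on the price of detuning and a bound on the complexity of detuned controllers. These are the subjects of the next two sections.

## 4. The price of detuning

**Theorem 2.** *For every plant $\vartheta$, every controller $\gamma$ and every $s\ge0$,*
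$$J(\vartheta,\gamma^s)\le J(\vartheta,\gamma)+s\Big(\frac14+\frac{\varrho(\vartheta)^2}{\kappa}\Big).\tag{2}$$

**Proof.** We may assume that $\gamma$ stabilizes $\vartheta$. Let $s^*\in(0,\infty]$ be the infimum of the values $s$ for which $\gamma^s$ does not. For $s<s^*$ write
$$S=\frac{K_s}{P\cdot K_s}=\sum_{k\ge0}S_kw^k,\qquad L=\sum_k|S_k|^2,\qquad X=\sum_kk|S_k|^2 .$$
The function $S$ is smooth in $s$ and analytic in a neighborhood of the disc. The operator $\partial_s+w\partial_w$ annihilates $K_s$, so
$$\partial_sS=-wS'-(wP'\cdot S)\,S .$$
Taking the inner product with $S$ gives
$$\frac{\mathrm dL}{\mathrm ds}\le-2X+2\varrho\int|S|^3 .\tag{3}$$

The Frobenius norm of $SS^{\mathrm T}$ is $|S|^2$. Parseval's identity and the Cauchy–Schwarz inequality thus give, as in [12],
$$\int|S|^4=\sum_{l\ge0}\Big|\sum_{j+k=l}S_jS_k^{\mathrm T}\Big|^2\le\sum_{j,k}(j+k+1)|S_j|^2|S_k|^2=L(L+2X).$$
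Put $Y=(L+2X)^{1/2}$. Then $\int|S|^3\le(\int|S|^2)^{1/2}(\int|S|^4)^{1/2}\le LY$, and (3) becomes
$$\frac{\mathrm dL}{\mathrm ds}\le L-Y^2+2\varrho LY\le L+\varrho^2L^2 .$$
Consequently
$$\frac{\mathrm dJ}{\mathrm ds}\le\frac{\kappa L+\kappa\varrho^2L^2}{(1+\kappa L)^2}\le\frac14+\frac{\varrho^2}\kappa ,$$
which proves (2) for $s<s^*$.

If $s^*<\infty$, then $P\cdot K_{s^*}$ has a zero $w_0$ on the circle. Moreover, $K_{s^*}(w_0)\neq0$, because $P\cdot K$ has no zero in the disc. By Fatou's lemma, $L\to\infty$ and $J\to1$ as $s\uparrow s^*$. The right-hand side of (2) is therefore at least $1$ for all $s\ge s^*$. □

The rescaling of [8] exactly compensates for the quadratic term in the inequality for $L$. This is why (2) holds up to and across the stability boundary.

## 5. Finite controller covers

For $\Lambda\ge1$, let $\mathscr K_\Lambda$ be the set of controllers $\gamma$ such that $L(\vartheta_0,\gamma)\le\Lambda^2$ for at least one $\vartheta_0\in\Theta_\Lambda$. If $\Lambda\ge1/\kappa$, then
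$$J(\vartheta,\gamma)\ge1-1/\Lambda\qquad\text{for all }\gamma\notin\mathscr K_\Lambda,\ \vartheta\in\Theta_\Lambda.\tag{4}$$

**Lemma 1.** *There is $\Lambda_0\ge1/\kappa$, depending only on $\kappa$, such that the following holds for $\Lambda\ge\Lambda_0$ and $1/\Lambda\le s\le1$. There is a finite set $\mathscr F_s$ of controllers of order at most $cs^{-1}\ln\Lambda$, with $\ln|\mathscr F_s|\le cs^{-1}\ln^2\Lambda$, such that every $\gamma\in\mathscr K_\Lambda$ admits $\tilde\gamma\in\mathscr F_s$ satisfying*
$$|J(\vartheta,\gamma^s)-J(\vartheta,\tilde\gamma)|\le1/\Lambda\qquad\text{for all }\vartheta\in\Theta_\Lambda .$$

**Proof.** Take $\vartheta_0$ as in the definition of $\mathscr K_\Lambda$, and let $U(w)$ be the function $K/(P_0\cdot K)$ evaluated at $\mathrm e^{-s}w$. Then $U$ equals $K_s$ times a scalar function with no zeros or poles in the disc. We may therefore use $U$ in place of $K_s$ to decide stability and to compute the cost for any plant.

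The coefficients of $U$ are real and satisfy $|U_k|\le\Lambda\mathrm e^{-sk}$. Also, $P_0(\mathrm e^{-s}w)\cdot U(w)=1$. Hence, on the disc,
$$\frac1{2\Lambda}\le|U|\le2\Lambda^2,\qquad|U'|\le\Lambda^3 .$$

Truncate $U$ at degree $\ell=\lceil14s^{-1}\ln\Lambda\rceil$. Keep the constant term of its first component, which is $1$, and round all other coefficients to multiples of $\Lambda^{-14}$. For large $\Lambda$, the result is a controller $\tilde K$ with
$$|\tilde K-U|\le2\Lambda^2\mathrm e^{-s\ell}+(\ell+1)\Lambda^{-14}\le\Lambda^{-11}$$
on the disc. At most $(2\Lambda^{15}+3)^{2\ell+1}$ controllers arise in this way. They form $\mathscr F_s$.

Fix $\vartheta\in\Theta_\Lambda$, and set $\chi=P\cdot U$ and $\tilde\chi=P\cdot\tilde K$. Then $|\chi-\tilde\chi|\le2\Lambda^{-10}$ and $|\chi'|\le4\Lambda^4$.

Suppose first that $|\chi|\ge\Lambda^{-8}$ on the circle. By Rouché's theorem, both loops are stable or both are unstable. If both are stable, the ratio of the two values of $L$ is $1+O(\Lambda^{-2})$. Since $\mathrm dJ/\mathrm d\ln L\le1/4$, the values of $J$ differ by $O(\Lambda^{-2})$.

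Otherwise, $|\chi|$ and $|\tilde\chi|$ are at most $6\Lambda^{-8}$ on an arc of length $\Lambda^{-12}$, while $|U|$ and $|\tilde K|$ are at least $1/(3\Lambda)$. Both values of $L$ are then at least $\Lambda^2/c$, so both values of $J$ are at least $1-c/\Lambda^2$.

In either case, the difference is at most $1/\Lambda$ for large $\Lambda$. □

**Theorem 3.** *Let $R\ge1$ and $0<\varepsilon\le1/2$. There is a finite set $\mathscr F$ of controllers of order at most $c(R^2/\varepsilon)\ln(R/\varepsilon)$, with $\ln|\mathscr F|\le c(R^2/\varepsilon)\ln^2(R/\varepsilon)$, such that every controller $\gamma$ admits $\tilde\gamma\in\mathscr F$ satisfying*
$$J(\vartheta,\tilde\gamma)\le J(\vartheta,\gamma)+\varepsilon\qquad\text{for all }\vartheta\in\Theta_R.\tag{5}$$

**Proof.** Take $\mathscr F=\mathscr F_s$ with $s=\varepsilon/(2+2R^2/\kappa)$ and $\Lambda=\max\{\Lambda_0,R,1/s\}$. If $\gamma\in\mathscr K_\Lambda$, combine Theorem 2 with Lemma 1. Otherwise, by (4), any element of $\mathscr F$ will do. □

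The covers studied in [2,15] supply a good controller for each plant separately. Property (5) is stronger, since one element of $\mathscr F$ replaces $\gamma$ on all plants at once. Thus the same finite set serves every distribution supported on $\Theta_R$.

## 6. Proof of the sample size bound

A union bound over a single cover would require about $R^2/\varepsilon^3$ extractions. To prove Theorem 1, we use the covers of all scales together.

*Step 1: the scales.* Let $k=\lfloor\log_2(1/\eta)\rfloor$, and put $\eta_j=2^j\eta$ and $s_j=2^js$ for $0\le j\le k$. Let $\Lambda=\max\{\Lambda_0,1/s,2R^2/\eta\}$. Then Lemma 1 applies to each $s_j$, and $\ln\Lambda\le c\ln(R/\varepsilon)$.

Let $\alpha(\vartheta)$ equal $1/\Lambda$ on $\Theta_\Lambda$ and $1$ elsewhere, and let $d(\vartheta)=\min\{1,s(1+\varrho^2/\kappa)\}$. Then
$$E\alpha\le1/\Lambda+R^2/\Lambda^2\le\eta,\qquad Ed\le\eta .$$
For $j<k$, let $\mathscr D_j$ consist of the functions $J(\cdot,\gamma)-J(\cdot,\gamma')$ with $\gamma\in\mathscr F_{s_j}$ and $\gamma'\in\mathscr F_{s_{j+1}}$. Let $\mathscr D_k=\{J(\cdot,\gamma):\gamma\in\mathscr F_{s_k}\}$. By Lemma 1,
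$$x_j:=\ln\frac{4(k+1)|\mathscr D_j|}{\delta}\le\frac{cR^2\ln^2\Lambda}{\eta_j}+\ln\frac1\delta .$$

*Step 2: a likely event.* Write $J^*=\inf_\Gamma E[J]$, and fix an $\eta$-optimal $\gamma^*\in\Gamma$. By Hoeffding's inequality and (1), with probability at least $1-\delta/2$,
$$\hat E\alpha\le2\eta,\qquad\hat Ed\le2\eta,\qquad\hat E[J(\cdot,\gamma^*)]\le J^*+2\eta.\tag{6}$$

For a fixed function with $|\Delta|\le1$, Bernstein's inequality [4, Section 2.8] gives
$$E\Delta-\hat E\Delta\le\sqrt{2xE|\Delta|/M}+x/(3M)$$
with probability at least $1-\mathrm e^{-x}$. Applied to $|\Delta|$, it gives $E|\Delta|\le2\hat E|\Delta|+8x/(3M)$. By a union bound, with probability at least $1-\delta/2$,
$$E\Delta-\hat E\Delta\le2\sqrt{\frac{x_j\hat E|\Delta|}M}+\frac{3x_j}M\qquad\text{for all }j\text{ and }\Delta\in\mathscr D_j.\tag{7}$$

Assume (6) and (7). Let $\hat\gamma$ be any empirical $\eta$-minimizer and put $f=J(\cdot,\hat\gamma)$, so that $\hat Ef\le J^*+3\eta$. If $\hat\gamma\notin\mathscr K_\Lambda$, then (4) gives $f\ge1-\alpha$. In that case $J^*\ge1-5\eta$, and every element of $\Gamma$ is $\varepsilon$-optimal. So assume $\hat\gamma\in\mathscr K_\Lambda$.

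*Step 3: optimality makes the detuning bound two-sided.* Put $f_j=J(\cdot,\hat\gamma^{\,s_j})$. Theorem 2 gives $f_j-f\le2^jd$. Since $\Gamma$ is admissible, we also have $\hat E(f-f_j)\le\eta$. Hence
$$\hat E|f-f_j|=\hat E(f-f_j)+2\hat E(f_j-f)_+\le5\eta_j .$$

Lemma 1 provides $\phi_j=J(\cdot,\tilde\gamma_j)$ with $\tilde\gamma_j\in\mathscr F_{s_j}$ and $|\phi_j-f_j|\le\alpha$. Thus $\hat E|f-\phi_j|\le7\eta_j$. Define $\Delta_j=\phi_j-\phi_{j+1}$ for $j<k$, and $\Delta_k=\phi_k$. Then
$$\phi_0=\sum_{j=0}^k\Delta_j,\qquad\Delta_j\in\mathscr D_j,\qquad\hat E|\Delta_j|\le21\eta_j ,$$
where for $j=k$ we used $\eta_k>1/2$.

*Step 4: summation.* Add the inequalities (7), using $\sum_j\sqrt{\eta_j}\le c$, $\sum_j1/\eta_j\le2/\eta$ and $k+1\le\min\{1/\eta,c\ln\Lambda\}$. We obtain
$$E\phi_0-\hat E\phi_0\le c\,\frac{R\ln^2\Lambda+\sqrt{\ln(1/\delta)}}{\sqrt M}+c\,\frac{R^2\ln^2\Lambda+\ln(1/\delta)}{\eta M}.$$
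This is at most $\eta$ if the constant in (1) is large enough. Finally,
$$Ef_0\le E\phi_0+\eta\le\hat E\phi_0+2\eta\le\hat Ef_0+4\eta\le\hat Ef+6\eta\le J^*+9\eta .$$
Since $f_0=J(\cdot,\hat\gamma^{\,s})$, Theorem 1 follows. □

## 7. Self-tuning properties

The self-tuning theorem of [8] assumes that the cost is continuous in the plant, uniformly in the controller. Detuning makes this assumption unnecessary, provided that it is withdrawn slowly compared with the rate at which the extractions approach the true plant $\vartheta^\circ$.

**Proposition 2.** *Let $\Gamma$ be admissible, and let $s_t>0$ and $\eta_t\ge0$ tend to zero. Suppose that the plants extracted at time $t$ satisfy $\max_i\max_{|w|=1}|P_i-P^\circ|=o(\sqrt{s_t})$. If $\hat\gamma_t$ is an empirical $\eta_t$-minimizer for these plants, then $J(\vartheta^\circ,\hat\gamma_t^{\,s_t})\to\inf_{\gamma\in\Gamma}J(\vartheta^\circ,\gamma)$.*

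**Proof.** Fix any $\gamma\in\Gamma$ that stabilizes $\vartheta^\circ$; if there is none, the claim is trivial. The sample average of $J(\cdot,\gamma)$ tends to $J(\vartheta^\circ,\gamma)$. Hence some extracted plant satisfies $L(\vartheta_i,\hat\gamma_t)\le L(\vartheta^\circ,\gamma)+o(1)$.

Let $S$ be the closed-loop function of this pair and put $U(w)=S(\mathrm e^{-s_t}w)$. Then $\|U\|\le\|S\|$, and Cauchy–Schwarz gives $|U|=O(s_t^{-1/2})$ on the disc. Therefore, uniformly on the disc,
$$P^\circ(w)\cdot U(w)=1+\big(P^\circ(w)-P_i(\mathrm e^{-s_t}w)\big)\cdot U(w)=1+o(1).$$
So $\hat\gamma_t^{\,s_t}$ eventually stabilizes $\vartheta^\circ$, with $L(\vartheta^\circ,\hat\gamma_t^{\,s_t})\le L(\vartheta^\circ,\gamma)+o(1)$. Since $\gamma$ was arbitrary and $\hat\gamma_t^{\,s_t}\in\Gamma$, the claim follows. □

## 8. Lower bounds

Consider an algorithm that knows $\mathscr P$ only through $M$ independent extractions. Call it *valid for $\Gamma$* if, for every $\mathscr P$ supported on $\Theta_R$, it returns an element of $\Gamma$ that is $\varepsilon$-optimal in $\Gamma$ with probability at least $1-\delta$.

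**Theorem 4.** *There are $c$, $R_0$ and $\varepsilon_0$, depending only on $\kappa$, such that the following hold for $R\ge R_0$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$.*

*(a) For some $\mathscr P$ supported on $\Theta_R$, every controller that is $\varepsilon$-optimal in $\Gamma_{\rm all}$ has order at least $R^2/(c\varepsilon)$. For $R=R_0$, the plants can be taken of order two. Moreover, every finite set with property (5) satisfies $\ln|\mathscr F|\ge R^2/(c\varepsilon)$.*

*(b) Every algorithm valid for $\Gamma_{\rm all}$ needs $M\ge c^{-1}\big(R^2/\varepsilon+\varepsilon^{-2}\ln(1/\delta)\big)$.*

*(c) If $R^2\ge c\ln(1/\varepsilon)$, there is an admissible $\Gamma$ for which every valid algorithm needs $M\ge R^2/(c\varepsilon^2)$.*

By (a), both bounds of Theorem 3 are sharp up to logarithms. By (b), neither exponent in (1) can be lowered for $\Gamma_{\rm all}$. By (c), together with (b) when $R^2<c\ln(1/\varepsilon)$, the whole bound (1) is sharp up to logarithms in the worst case over admissible sets.

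The hard plants are slightly unstable oscillators, driven by weak actuators of either sign. A good controller has to get the sign right at each of many closely spaced frequencies.

## 9. Conclusions

For scalar ARX plants, the number of extractions needed for cautious LQG synthesis can be bounded in terms of the mean square slope. After detuning, neither the plant order, the controller order nor a stability margin enters the bound. For controllers of low order, the bound of [8] may still be smaller.

The following issues are not settled here:

- For $\Gamma_{\rm all}$ itself, the sample size at fixed confidence lies between $R^2/\varepsilon+1/\varepsilon^2$ and $R^2/\varepsilon^2$, up to logarithms.
- Proposition 1 concerns approximate minimizers. We do not know whether exact minimizers need detuning.
- The results do not provide an efficient way to minimize the sample average.

## Appendix A. A family of hard plants

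**Lemma 2.** *There are absolute constants $a\in(0,1)$ and $R_0\ge3$ with the following property. Let $n\ge1$ and $N\ge n^2$ be integers, and set $\lambda=N/(a^3n^2)$. There exist distinct plants $\vartheta_j^{\pm}\in\Theta_{nR_0}$ of order $2n$ and real quadratic polynomials $p_j$ in the controller coefficients, $1\le j\le N$, and controllers $\gamma_\xi$, $\xi\in\{\pm1\}^N$, such that for all $j$:*

*(i) for every $\gamma$ and $\iota=\pm1$ we have $L(\vartheta_j^\iota,\gamma)\ge4\lambda$, and $L(\vartheta_j^\iota,\gamma)\ge9\lambda$ if $\iota p_j(\gamma)\le0$;*

*(ii) $L(\vartheta_j^{-\xi_j},\gamma_\xi^s)\ge9\lambda$ for every $\xi$ and $s\ge0$;*

*(iii) $L(\vartheta_j^{\xi_j},\gamma_\xi)\le4.2\lambda$ for every $\xi$.*

**Proof.** All constants in this proof are absolute, and $a$ is chosen last. We use Bernstein's inequality for polynomials, $\max|f'|\le\deg f\cdot\max|f|$ on the disc.

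*The plants.* Put $\tau=a/N$ and $b=an\tau$, so that $\lambda=\tau/b^2$. Let $\zeta_j=\exp(2\pi\mathrm i(N+j)/(8N))$, whose argument lies in $(\pi/4,\pi/2]$. Fix $j$, drop it from the notation, and define the real polynomials
$$\Pi_x=(1-\mathrm e^x\bar\zeta w)(1-\mathrm e^x\zeta w),\qquad Z=\frac{(1-\mathrm e^{-1}\bar\zeta^nw^n)(1-\mathrm e^{-1}\zeta^nw^n)}{\Pi_{-1/n}},$$
$$A=Z\Pi_\tau,\qquad A^\sharp=Z\Pi_{-\tau},\qquad W=A-A^\sharp .$$
Set $\vartheta_j^\pm=(A,\pm bw)$. The polynomial $A$ has two zeros in the disc, and $A^\sharp$ has none.

For $w$ on the circle, let $h$ be its distance from $\{\zeta,\bar\zeta\}$. Then $|\Pi_x|\asymp h+|x|$ for $|x|\le1$, and $|Z|\asymp1/(h+1/n)$. Hence
$$|A|\asymp|A^\sharp|\asymp\min\{1,n(h+\tau)\},\qquad|W|\le cn\tau.\tag{A.1}$$
Bernstein's inequality gives $\varrho(\vartheta_j^\pm)\le nR_0$.

Let $w_*=\mathrm e^{-3\tau}\zeta$. Since $|Z(\zeta)|\asymp n$ and $|Z'|\le cn^2$, both $A(w_*)$ and $-W(\zeta)$ equal $2\tau Z(\zeta)(1-\zeta^2)(1+O(a))$. Thus
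$$W(\zeta)=-A(w_*)(1+O(a)),\qquad|W(\zeta)|\asymp n\tau.\tag{A.2}$$
Define
$$p_j(\gamma)=-\operatorname{Re}\big(w_*D(w_*)\overline{A(w_*)C(w_*)}\big).$$

*Proof of (i).* Let $\gamma$ stabilize $(A,B)$, where $B=\iota bw$. Put $T=-BD/\chi$ and $F=A^\sharp C/\chi$. Then $T(0)=0$, $F(0)=1$ and $1-T=(\Pi_\tau/\Pi_{-\tau})F$. On the circle, $|\Pi_\tau/\Pi_{-\tau}|=\mathrm e^{2\tau}$. As in the minimum-energy computation of [5], we obtain
$$L=\|C/\chi\|^2+\frac{\|T\|^2}{b^2},\qquad\|T\|^2=\mathrm e^{4\tau}-1+\mathrm e^{4\tau}\|F-1\|^2.\tag{A.3}$$
This gives $L\ge4\lambda$.

If $\iota p_j(\gamma)\le0$, then $|AC+BD|\ge|AC-BD|$ at $w_*$. Equivalently, $|2(\Pi_\tau/\Pi_{-\tau})F-1|\ge1$ there. Since $\Pi_\tau(w_*)/\Pi_{-\tau}(w_*)=1/2+O(\tau)$, we get $|F(w_*)-1|\ge1-O(\tau)$. For small $a$,
$$\|F-1\|^2\ge(1-|w_*|^2)\,|F(w_*)-1|^2\ge5\tau ,$$
and (A.3) gives $L\ge9\lambda$.

*The controllers.* Let $\Phi(w)=\big((1+w+\dots+w^{8N-1})/(8N)\big)^2$ and
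$$Q(w)=\sum_{j=1}^N\xi_j\Big(W_j(\zeta_j)\Phi(\bar\zeta_jw)+\overline{W_j(\zeta_j)}\,\Phi(\zeta_jw)\Big).$$
This is a real polynomial of degree less than $16N$, with $Q(\zeta_j)=\xi_jW_j(\zeta_j)$. For $|w|=1$, the sum of $|\Phi(\omega w)|$ over the $8N$th roots of unity $\omega$ equals $1$. Hence $|Q|\le cn\tau$ and $|Q'|\le cNn\tau$ on the disc.

Define $\gamma_\xi$ by $C=1$ and $bwD=w^{8mN}Q$, where the integer $m\ge1$ is fixed next.

*Proof of (ii).* The number $p_j(\gamma_\xi^s)$ is a positive multiple of $-\operatorname{Re}\big(Q(\mathrm e^{-s}w_*)\overline{A(w_*)}\big)$. By (A.2) and the bound on $Q'$,
$$Q(\mathrm e^{-s}w_*)=-\xi_jA(w_*)\big(1+O(Ns+a)\big).$$
So there is $c_1>0$, independent of $m$, such that $\xi_jp_j(\gamma_\xi^s)>0$ for $s\le c_1/N$ and small $a$. For these $s$, the claim follows from (i).

For $s>c_1/N$, we have $|bwD(\mathrm e^{-s}w)|\le cn\tau\,\mathrm e^{-7mc_1}$ on the circle. By (A.1), a large absolute $m$ makes this less than $|A|$. The loop is then unstable, by Rouché's theorem.

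*Proof of (iii).* Here $\chi=A^\sharp+V$, where $V=W-\xi_jw^{8mN}Q$ has degree at most $cN$ and vanishes at $\zeta$ and $\bar\zeta$. Therefore $|V|\le cn\tau\min\{1,Nh\}$ on the circle, and (A.1) gives
$$|V/A^\sharp|\le c\tau\big(\min\{N,1/h\}+n\big)\le ca .$$
For small $a$ the loop is stable, and $F=1/(1+V/A^\sharp)$. Integration gives
$$\|F-1\|^2\le c\tau^2(N+n^2)\le ca\tau,\qquad\|1/\chi\|^2\le c\Big(1+\frac1{n^2\tau}\Big)\le ca^2\lambda .$$
By (A.3), $L\le(4+ca)\lambda\le4.2\lambda$ for small $a$. □

## Appendix B. Proof of Theorem 4

Apply Lemma 2 with $n=\lfloor R/R_0\rfloor$, and write $g=1-J$ and $g_0=1/(\kappa\lambda)$. In each use of the lemma we shall have $\kappa\lambda\ge20$. The bounds $L\ge4\lambda$, $L\ge9\lambda$ and $L\le4.2\lambda$ then imply, respectively,
$$g\le g_0/4,\qquad g\le g_0/9,\qquad g\ge g_0/4.25 .$$

*Part (a).* Take $N=\lfloor a^3n^2/(60\kappa\varepsilon)\rfloor$. For small $\varepsilon_0$, we have $N\ge n^2$, $\kappa\lambda\ge20$ and $N\ge R^2/(c\varepsilon)$. Also, $g_0\ge60\varepsilon$. Let $\mathscr P_\xi$ be uniform on the $N$ plants $\vartheta_j^{\xi_j}$.

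Say that $\gamma$ *misses* $j$ if $\xi_jp_j(\gamma)\le0$. If $\gamma$ misses at least $N/4$ indices, its expected cost exceeds that of $\gamma_\xi$ by at least
$$g_0\Big(\frac1{4.25}-\frac3{16}-\frac1{36}\Big)>\frac{g_0}{60}\ge\varepsilon.\tag{B.1}$$
By Hoeffding's inequality, a fixed $\gamma$ misses fewer than $N/4$ indices for at most a fraction $\mathrm e^{-N/8}$ of the vectors $\xi$.

Suppose that a set contains, for every $\xi$, a controller whose expected cost exceeds that of $\gamma_\xi$ by at most $\varepsilon$. It must then realize at least $\mathrm e^{N/8}$ sign vectors $(\operatorname{sign}p_j)_{j\le N}$. This proves the bound on $|\mathscr F|$.

Warren's theorem, in the form given in [13], states that $N$ real polynomials of degree at most $2$ in $\nu\le N$ variables realize at most $(16\mathrm eN/\nu)^\nu$ sign vectors, zero signs included. Controllers of order at most $\ell$ have $\nu=2\ell+1$ parameters. The count is below $\mathrm e^{N/8}$ when $\nu/N$ is below a small absolute constant. This proves the bound on the order. For $R=R_0$ we have $n=1$, so the plants have order two.

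*Part (b).* Keep the same distributions, let $\xi$ be uniform, and suppose $M\le N/2$. Given the sample, at least $N/2$ signs are unobserved, independent and uniform. With probability at least $1/2$, the output misses at least half of them. By (B.1), the algorithm is not valid. Hence $M>N/2$.

Next consider the two plants $(1-2w,\pm w)$, of slope $\sqrt5$. Their characteristic polynomials equal $1$ at $w=0$ and take opposite values at $w=1/2$. So no controller stabilizes both. Each plant has the same value $g^*=\sup_\gamma g$, and deadbeat control gives $g^*\ge1/(1+5\kappa)$.

Give these plants probabilities $1/2\pm\varepsilon/g^*$, in either order. An $\varepsilon$-optimal controller must stabilize the likelier one. A valid algorithm therefore distinguishes two coins whose Kullback–Leibler divergence is at most $c\varepsilon^2$. The Bretagnolle–Huber testing inequality gives $2\delta\ge\frac12\mathrm e^{-cM\varepsilon^2}$, which completes (b).

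*Part (c).* Now take $N=\max\{n^2,\lceil20a^3n^2/\kappa\rceil\}$. Then $\kappa\lambda\ge20$, $N\ge R^2/c$ and $g_0\ge1/c$. Let $\bar{\mathscr P}$ be uniform on all $2N$ plants, and let $\bar g(\gamma)$ be the mean of $g$ under it. Define
$$\Psi_\xi(\gamma)=\frac1{Ng_0}\sum_{j=1}^N\xi_j\big(g(\vartheta_j^+,\gamma)-g(\vartheta_j^-,\gamma)\big),\qquad G_\xi=\sup_{s\ge0}\bar g(\gamma_\xi^s).$$

Among the controllers $\gamma_\xi^s$, choose $\gamma'_\xi$ with $\bar g(\gamma'_\xi)\ge\max\{\bar g(\gamma_\xi),G_\xi-\varepsilon\}$. Lemma 2(iii) gives $2\bar g(\gamma'_\xi)\ge g_0/4.25$. Together with Lemma 2(ii), this yields
$$\Psi_\xi(\gamma'_\xi)\ge\frac1{4.25}-\frac29>\frac1{80}.$$

By the pigeonhole principle, there is a set $\Xi$ of at least $\varepsilon2^{N-1}$ sign vectors on which the values $G_\xi$ differ by at most $\varepsilon$. The set
$$\Gamma=\{\gamma_\xi^s:\xi\in\Xi,\ s\ge0\}$$
is admissible, and $\bar g(\gamma)\le\bar g(\gamma'_\xi)+2\varepsilon$ for all $\gamma\in\Gamma$ and $\xi\in\Xi$.

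Put $\mu=960\varepsilon/g_0$, which is at most $1/2$ for small $\varepsilon_0$. Let $\mathscr P'_\xi$ give probability $(1+\mu\iota\xi_j)/(2N)$ to $\vartheta_j^\iota$. The mean of $g$ under $\mathscr P'_\xi$ is $\bar g+480\varepsilon\Psi_\xi$. For $\xi\in\Xi$, every $\varepsilon$-optimal $\gamma\in\Gamma$ thus satisfies
$$\Psi_\xi(\gamma)\ge\Psi_\xi(\gamma'_\xi)-\frac3{480}>\frac1{160}.\tag{B.2}$$

Draw $\xi$ uniformly from $\Xi$. If the sample comes from $\mathscr P'_\xi$, the output of a valid algorithm has $\Psi_\xi>1/160$ with probability at least $7/8$, by (B.2). If the sample comes from $\bar{\mathscr P}$, the output is independent of $\xi$. Since $0\le g\le g_0/4$, Hoeffding's inequality bounds the same probability by $(2/\varepsilon)\mathrm e^{-N/3200}$.

The divergence of $\mathscr P'_\xi$ from $\bar{\mathscr P}$ is at most $\mu^2$. The data processing inequality, used as in Fano's method, gives
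$$M\mu^2\ge\frac78\Big(\frac N{3200}-\ln\frac2\varepsilon\Big)-\ln2 .$$
If $R^2\ge c\ln(1/\varepsilon)$ with $c$ large enough, the right-hand side is at least $N/6400$. Hence $M\ge R^2/(c\varepsilon^2)$. □
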